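\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cB}{\mathcal B}
\newcommand{\cX}{\mathcal X}
\newcommand{\cI}{\mathcal I}
\newcommand{\eps}{\varepsilon}
\newcommand{\var}{\operatorname{var}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\rad}{\operatorname{rad}}

\title{Estimation and Inference for Treatment Rankings\\ on an Unknown Collapsible Effect Scale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Single index models rank patients by treatment benefit, but the analyst must first decide whether benefit is absolute, relative, or measured in some other way. We study the model in which an unknown collapsible contrast is an unknown increasing function of the index. Outcomes are bounded, covariates have a density on a ball, and the contrast and link are smooth. The baseline mean need only be measurable and vary among patients with the same index. We show that at most three indices are compatible with the data, unless the two outcome regressions form a projective map of two linear scores, as they do in a linear model. A determinant that eliminates both the scale and the link yields a doubly robust estimator and a finite-sample confidence set. In a randomized trial, both approach the identified set at rate $n^{-1/2}$ at every law outside an explicit singular family. At singular laws that are smooth, of full rank and not projective, the rate is $n^{-1/4}$ or $n^{-1/6}$, according to the multiplicity of a root of a cubic. The procedure adapts to these three rates, and each is optimal at interior laws with nondegenerate outcome variance. For a unique nonsingular index and consistent working models, a one-step update is asymptotically normal, with variance arbitrarily close to the efficiency bound. Admitting slightly noncollapsible scales can prevent every valid confidence set from shrinking.
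\end{abstract}

\section{Introduction}

A treatment in short supply has to be allocated by ranking patients. Let $X$ denote the covariates, $T\in\{-1,1\}$ the treatment, and $\mu_t(X)$ the conditional mean of the potential outcome under treatment $t$. An interpretable ranking comes from a single index model
\begin{equation}\label{eq:h}
h\{\mu_1(X),\mu_{-1}(X)\}=\psi(X^\top\beta),
\end{equation}
where $h$ is a contrast function, $\psi$ is an unknown increasing link, and the baseline $\mu_{-1}$ is unspecified.

Methods for treatment recommendation fix $h$ in advance. \citet{song} use the difference, and \citet{guo} the log odds ratio. \citet{liang} argue that relative differences are often more meaningful. They show that all scale-invariant contrasts give the same model, and they develop doubly robust and efficient estimators for it. Other estimators for a prespecified scale are given by \citet{yad}, \citet{gao} and \citet{fuchs}. The choice matters, because a single index model on one scale is usually misspecified on another. Which scale describes effect modification most simply has long been debated \citep{ding,colnet}.

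We ask whether the choice can be left to the data. We require only that $h$ be collapsible: pooling two subgroups with the same contrast leaves the contrast unchanged. This infinite-dimensional class contains the difference, every relative contrast, and ratios measured from any origin. Under the conditions stated below, we obtain three main results.

First, we determine how far the ranking is identified. It is unique unless the baseline depends on $X$ only through the index and one other linear score. Even then at most three rankings fit, apart from one projective family. That family includes the ordinary linear model with treatment interactions, where a continuum of rankings can fit exactly.

Second, the ranking can be estimated without knowing the scale and without modeling the baseline. The rate is $n^{-1/2}$ outside an explicit singular family. Within that family, smooth nonprojective laws of full rank have exactly two possible rates, $n^{-1/4}$ and $n^{-1/6}$. One procedure attains all three rates, and we prove matching lower bounds. These rates are pointwise in the law, while coverage is uniform. The slow rates occur in simple models: a linear baseline with a nonlinear absolute effect gives $n^{-1/4}$.

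Third, we show two limits of these results. They fail if slightly curved scales are admitted. Also, uniformly over laws in which the effect changes sign, not knowing whether the scale is absolute or relative already makes the minimax rate $n^{-1/3}$.

The closest identification results known to us come from outside treatment recommendation. \citet{ejl} study regressions $F\{X^\top\beta,G(X)\}$, where $G$ is another regression, and identify $\beta$ from the nonlinearity of $G$. For smooth baselines this is the idea behind Theorem~\ref{thm:id}(b). Their estimator requires smoothing $G$ over the covariate space. \citet{fan} study varying-coefficient models with an unknown index and observed regressors, whereas our regressor $\mu_{-1}(X)$ is unobserved. To our knowledge, the bound of three, the classification of rates, and root-$n$ estimation with an unknown scale and a merely measurable baseline are new.

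Several ingredients are known. \citet{kenah} relates collapsibility to straight contour lines. The cubic form that we use is classical in projective and web geometry \citep{bb}. Rates $n^{-1/(2m)}$ arise in parametric models with singular information \citep{rcbr}. Our determinant extends pairwise differencing \citep{ahn} from pairs to triples. Its factors are estimated on separate folds, as in \citet{nr}, and it is inverted in the manner of \citet{ar}.

\section{Modeling an unknown contrast}\label{sec:model}

We observe $n$ independent copies of $(X,T,Y)$, with $Y\in[0,1]$. We assume consistency, no interference and no unmeasured confounding, so that $\mu_t(X)=E(Y\mid X,T=t)$. Write $\pi_t(X)=P(T=t\mid X)$ and $\Phi=(\mu_{-1},\mu_1)$. The baseline is a measurable function with values in a known interval $J=[u_-,u_+]\subset(0,1)$, where $u_-<u_+$.

Collapsibility says that the level sets of $h$ are convex. Since $h$ is strictly increasing in $\mu_1$, they are segments of nonvertical lines. Model \eqref{eq:h} therefore becomes
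\begin{equation}\label{eq:model}
\mu_1(X)=A(X^\top\beta)+B(X^\top\beta)\,\mu_{-1}(X)\quad\text{almost surely},
\end{equation}
with unknown functions $A$ and $B$. The absolute scale is $B=1$, the relative scale is $A=0$, and the relative scale for $1-Y$ is $A=1-B$.

Fix a large constant $L$. Let $\Theta$ consist of the triples $(\beta,A,B)$ such that $\|\beta\|=1$, the functions $A,B,A',B'$ are bounded by $L$ on $[-1,1]$, the derivatives $A',B'$ are $L$-Lipschitz, and
\begin{equation}\label{eq:mono}
B(s)\ge 1/L,\qquad A'(s)+B'(s)u\ge 1/L\qquad(|s|\le1,\ u\in J).
\end{equation}
The set $\Theta$ is compact in the $C^1$ topology. A triple is \emph{interior} if it meets these requirements with a smaller $L$. Our model consists of the laws for which \eqref{eq:model} holds for some triple in $\Theta$. The \emph{identified set} $\cB$ of a law is the set of all $\beta$ in such triples.

The second inequality in \eqref{eq:mono} expresses that the link is increasing. It makes the lines $\ell_s:u\mapsto A(s)+B(s)u$ rise strictly with $s$ over $J$. The map sending a point of $\ell_s$ to $s$ is then a Lipschitz collapsible contrast. Thus $(A,B)$ encodes the link and the scale, up to an increasing transformation of $h$.

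We do not impose the normalization $h(a,a)=0$. It is vacuous when all the lines lie strictly above the diagonal over $J$, the typical situation for a treatment that has to be rationed. Theorem~\ref{thm:limits}(b) treats effects that change sign. We call $\{x:x^\top\beta=s\}$ a \emph{slice}, and use the following conditions.

\begin{enumerate}[label=(C.\arabic*)]
\item $X$ has a density $g$ on the closed unit ball $\cX\subset\mathbb R^p$, $p\ge2$, with $1/L\le g\le L$. Also $\pi_t\ge1/L$ for both $t$.
\item For some $\beta_0\in\cB$, $\var\{\mu_{-1}(X)\mid X^\top\beta_0\}>0$ almost surely.
\item If $\cB$ contains a singular index, as defined next, then $g$ is Lipschitz on $\cX$, and $\Phi$ is $C^3$ on $\cX$ with derivative of rank two everywhere.
\end{enumerate}
Condition (C.1) is assumed throughout. Condition (C.2) ensures that almost every slice reveals at least two points of its line.

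For $\beta_0\in\cB$, put $w(x)=A'(x^\top\beta_0)+B'(x^\top\beta_0)\mu_{-1}(x)$. Call a function $r$ \emph{absorbable} if
\[
r(X)=a(X^\top\beta_0)+b(X^\top\beta_0)\mu_{-1}(X)\quad\text{almost surely}
\]
for some measurable $a,b$. The index $\beta_0$ is \emph{singular} if $w(x)\,x^\top e$ is absorbable for some unit vector $e\perp\beta_0$. Otherwise it is \emph{regular}, and we give it order $m(\beta_0)=1$.

At a singular index, write $s=x^\top\beta_0$ and $z=x^\top e$. Solving for the baseline gives
\begin{equation}\label{eq:sing}
\mu_{-1}(x)=\frac{a(s)-A'(s)z}{B'(s)z-b(s)}.
\end{equation}
The denominator cannot vanish identically on a slice, since $w>0$. So singularity requires $\Phi$ to depend on two linear scores only, and in a special way. Under (C.3), with $\partial_v$ denoting a directional derivative, define the cubic form
\begin{equation}\label{eq:Q}
Q_x(v)=\partial_v\mu_{-1}(x)\,\partial_v^2\mu_1(x)-\partial_v\mu_1(x)\,\partial_v^2\mu_{-1}(x),
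\qquad Q_x(e-\eps\beta_0)=\sum_{j=0}^3q_j(x)\eps^j .
\end{equation}
The order $m(\beta_0)$ of a singular index is the least $j$ with $q_j\not\equiv0$, or $\infty$ if there is none. Lemma~\ref{lem:geom} shows that it is at least two.

Finally, call $\Phi$ \emph{projective} if it is almost surely an invertible projective transformation of two linearly independent linear scores. Its two components are then ratios of affine functions with a common denominator.

\begin{theorem}\label{thm:id}
Assume (C.1) and (C.2).
\begin{enumerate}[label=(\alph*)]
\item Every $\beta\in\cB$ satisfies (C.2) and determines its pair $(A,B)$.
\item Unless $\mu_{-1}$ is almost surely a function of $X^\top\beta_0$ and one other linear score, $\cB=\{\beta_0\}$ and $\beta_0$ is regular.
\item If $\Phi$ is not projective, $\cB$ has at most three elements. If (C.3) also holds, then $\sum_{\beta\in\cB}m(\beta)\le3$.
\item If $\Phi$ is projective and the triple of $\beta_0$ is interior, then $\cB$ contains an arc through $\beta_0$.
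\end{enumerate}
\end{theorem}

All proofs are in the supplemental materials. The bound of three is attained, for suitable $J$ and $L$, by
\[
\mu_{-1}(x)=(e^{x_1/4}+e^{x_2/4})/10,\qquad \mu_1(x)=(2e^{x_1/4}+e^{x_2/4})/10 .
\]
Here $\mu_1-\mu_{-1}$, $\mu_1/\mu_{-1}$ and $\mu_1-2\mu_{-1}$ are increasing functions of $x_1$, $x_1-x_2$ and $-x_2$, respectively. Table~\ref{tab} shows that every order occurs. Its orders follow from formula \eqref{eq:Qform} in the supplemental materials.

\begin{table}[ht]
\centering
\caption{Examples with index $x_1$, a small $c>0$, and $\psi\in C^3$ with $\psi'>0$, chosen so that the means lie in $(0,1)$.}\label{tab}
\begin{tabular}{llcc}
\toprule
Baseline $\mu_{-1}$ & Effect & Order & Optimal rate\\
\midrule
$ce^{x_2}$ or $1/2+cx_2$ & $\log(\mu_1/\mu_{-1})=\psi(x_1)$ & $1$ & $n^{-1/2}$\\
$1/2+cx_2$ & $\mu_1-\mu_{-1}=\psi(x_1)$, $\psi''\not\equiv0$ & $2$ & $n^{-1/4}$\\
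$1/2+c(x_2+x_1^2)$ & $\mu_1-\mu_{-1}=c(2+x_1)$ & $3$ & $n^{-1/6}$\\
$1/2+cx_2$ & $\mu_1-\mu_{-1}=c(2+x_1)$ & $\infty$ & not identified\\
\bottomrule
\end{tabular}
\end{table}

\section{Estimation}

Let $\widehat\pi_t\in[1/L,1]$ and $\widehat\mu_t\in[0,1]$ be working models. They may depend on $n$ and be fitted on independent data, and we treat them as fixed. Define the augmented pseudo-outcomes \citep{rrz}
\[
\widehat Y_t=\widehat\mu_t(X)+\frac{1\{T=t\}}{\widehat\pi_t(X)}\{Y-\widehat\mu_t(X)\},
\qquad Z=(1,\widehat Y_{-1},\widehat Y_1)^\top .
\]
The conditional bias of $\widehat Y_t$ is $(\widehat\pi_t-\pi_t)(\widehat\mu_t-\mu_t)/\widehat\pi_t$. Put
\[
b_n=\sum_tE\big|(\widehat\pi_t-\pi_t)(\widehat\mu_t-\mu_t)\big|,\qquad \rho_n=n^{-1/2}+b_n .
\]
Then $b_n=0$ if either the propensity model or the outcome model is correct. In a randomized trial one may take $\widehat\mu_t=0$.

\subsection{A determinant that eliminates the scale}

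Three patients with the same true index have collinear values of $\Phi$, whatever the scale. So do any three weighted averages over one slice. The triangle that they span therefore has zero area.

For bounded $F$, let $R_\beta F(s)$ be the integral of $Fg$ over the slice $x^\top\beta=s$. For a triple of functions $f=(f_1,f_2,f_3)$ and a bounded $r$, define
\begin{equation}\label{eq:D}
D_\beta(r;f)=\int\det\Big[R_\beta f_i,\ R_\beta(f_i\mu_{-1}),\ R_\beta(f_ir)\Big]_{i=1,2,3}(s)\,ds .
\end{equation}
If $\beta\in\cB$, then $D_\beta(\mu_1;f)=0$, because the third column is $A(s)$ times the first plus $B(s)$ times the second. Since \eqref{eq:D} involves only slice integrals, it can be estimated by smoothing in one dimension.

Let $K_n(s)=\sqrt n\,(1-\sqrt n|s|)_+$. Split the sample into three equal folds with empirical means $E_{n1},E_{n2},E_{n3}$, ignoring rounding. Set
\begin{equation}\label{eq:Dhat}
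\widehat\Gamma_i(\beta,s)=E_{ni}\{K_n(X^\top\beta-s)f_i(X)Z\},\qquad
\widehat D(\beta;f)=\int\det[\widehat\Gamma_1,\widehat\Gamma_2,\widehat\Gamma_3](\beta,s)\,ds .
\end{equation}

\subsection{The first step: minimize a doubly robust criterion}

A \emph{tent} is a function $(\tau-\|x-x_0\|)_+$ with rational $\tau$ and $x_0$, supported in the interior of $\cX$. Enumerate all triples of tents as $f^{(1)},f^{(2)},\dots$, and write $\|D\|_*=\sum_k2^{-k}|D(f^{(k)})|$. With $E_n$ the full-sample mean, put
\begin{align*}
\widehat U(\beta,A,B;f)&=E_n\big[f_1(X)\{\widehat Y_1-A(X^\top\beta)-B(X^\top\beta)\widehat Y_{-1}\}\big],\\
\widehat C(\beta,A,B)&=\|\widehat D(\beta)\|_*+\|\widehat U(\beta,A,B)\|_* .
\end{align*}
The first term of $\widehat C$ determines the rate. The second excludes directions whose lines violate \eqref{eq:mono}, such as the index of a single index baseline.

Let $(\widehat\beta,\widehat A,\widehat B)$ minimize $\widehat C$ over $\Theta$. Given a bound $\bar b_n\ge b_n$, define
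\[
\widehat\cB=\big\{\beta:\ \widehat C(\beta,A,B)\le C_0(n^{-1/2}+\bar b_n)/\alpha\ \text{ for some }(\beta,A,B)\in\Theta\big\},
\]
where $C_0$ is the constant in Theorem~\ref{thm:rate}.

\subsection{The second step: a one-step update at a regular index}\label{sec:onestep}

Let $\sigma_t^2(X)=\var(Y\mid X,T=t)$. With $s=x^\top\beta_0$, define
\begin{gather*}
V=\sigma_1^2/\pi_1+B(s)^2\sigma_{-1}^2/\pi_{-1},\qquad \phi=(1,\mu_{-1})^\top,\qquad \zeta=w(x)(I_p-\beta_0\beta_0^\top)x,\\
G(s)=R_{\beta_0}(V^{-1}\phi\phi^\top)(s),\qquad
\xi=\zeta-R_{\beta_0}(V^{-1}\zeta\phi^\top)(s)\,G(s)^{-1}\phi,\qquad
\cI=E(V^{-1}\xi\xi^\top).
\end{gather*}
Thus $\xi$ is the residual from a weighted regression of $\zeta$ on $(1,\mu_{-1})$ within each slice. The matrix $\cI$ has rank $p-1$ exactly when $\beta_0$ is regular. On a known relative scale one regresses on $\mu_{-1}$ alone, as in the efficient score of \citet{liang}. Leaving the scale unknown costs one more regressor per slice.

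Fix a truncation level $M>0$, and take working variances $\widehat\sigma_t^2\in[1/L,1]$. In Steps 2--4 below, the kernel has width $n^{-2/3}$ in place of $n^{-1/2}$.
\begin{enumerate}
\item On the first quarter of the data, compute $(\widehat\beta,\widehat A,\widehat B)$. Form the plug-in functions $\widehat V,\widehat\phi,\widehat\zeta$.
\item On the second quarter, average $K_n(X^\top\widehat\beta-s)\widehat V^{-1}\widehat\phi\widehat\phi^\top$ to obtain $\widehat G(s)$. Put $\widehat\omega=1/\max(\det\widehat G,1/M)$.
\item On the second half, compute \eqref{eq:Dhat} at $\widehat\beta$ with $f=\widehat V^{-1}(1,\widehat\mu_{-1},\widehat\zeta_l)$ and with weight $\widehat\omega(s)$ inside the integral. Average over the three cyclic assignments of folds to obtain $\widehat S_l$, for $l=1,\dots,p$.
\item For $j=1,2$, compute $(\widehat H_j)_{ll'}$ in the same way, with $Z$ replaced by $(1,\widehat\mu_{-1},\widehat\zeta_{l'})^\top$ and with weight $\widehat\omega^j(\det\widehat G)^{j-1}$.
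\item Form $\widehat\beta+\widehat H_1^+\widehat S$, where $+$ denotes the pseudoinverse. Exchange the two halves and average the results to obtain $\widetilde\beta$.
\end{enumerate}

\section{Theoretical properties}

For a set $\mathcal S$ of unit vectors, let $\rad(\mathcal S)=\sup_{\beta\in\mathcal S}\dist(\beta,\cB)$, with $\rad(\emptyset)=0$. A confidence set is \emph{valid} over a model if, under every law of the model, it covers each compatible index with probability at least $1-\alpha$.

\begin{theorem}\label{thm:rate}
\begin{enumerate}[label=(\alph*)]
\item There is a constant $C_0$, depending only on $p$ and $L$, such that for every $n$ the set $\widehat\cB$ is valid over all laws of the model with $b_n\le\bar b_n$.
\item Fix a law that satisfies (C.1)--(C.3) and for which $\Phi$ is not projective. Let $m=\max_{\beta\in\cB}m(\beta)\in\{1,2,3\}$. If $\bar b_n\to0$, then
\[
\dist(\widehat\beta,\cB)=O_p\{(n^{-1/2}+b_n)^{1/m}\},\qquad
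\rad(\widehat\cB)=O_p\{(n^{-1/2}+\bar b_n)^{1/m}\}.
\]
If $\cB$ is a singleton, then also $(\widehat A,\widehat B)\to(A,B)$ in $C^1$, in probability.
\end{enumerate}
\end{theorem}

The procedure does not use $m$. When $m=1$, Condition (C.3) is vacuous. Root-$n$ estimation in a trial then needs no smoothness of the baseline or of the covariate density, and no consistent outcome model. The next result shows that knowing the baseline would not improve any of the three rates.

\begin{theorem}\label{thm:lower}
Fix a law $P$ as in Theorem~\ref{thm:rate}(b), with $\sigma_1^2$ bounded away from zero. Let $\beta_0\in\cB$ have order $m$ and an interior triple. For each $\eta>0$ there is $c>0$ such that the following hold for large $n$, even if $g$, $\pi_t$ and $\mu_{-1}$ are known.
\begin{enumerate}[label=(\alph*)]
\item Every valid confidence set $\mathcal S$ satisfies $P\{\rad(\mathcal S)\ge cn^{-1/(2m)}\}\ge1-\alpha-\eta$.
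\item There are laws $P_n$ in the model, with triples tending to that of $\beta_0$, such that every estimator of the index errs by at least $cn^{-1/(2m)}$, with probability at least $(1-\eta)/2$, under $P$ or under $P_n$.
\end{enumerate}
\end{theorem}

If the lines of $P$ lie strictly above the diagonal, so do those of $P_n$. In that case, imposing $h(a,a)=0$ does not help.

For the one-step estimator we need one more condition.
\begin{enumerate}[label=(C.\arabic*)]\setcounter{enumi}{3}
\item For both $t$, $\sigma_t^2\ge1/L$, and $\widehat\pi_t,\widehat\mu_t,\widehat\sigma_t^2$ are consistent in $L_2$. Also $b_n=o(n^{-1/2})$.
\end{enumerate}
In a trial, the requirements on the working models need no smoothness. Universally consistent regression \citep{stone} on a vanishing fraction of the sample suffices.

\begin{theorem}\label{thm:clt}
Assume (C.1), (C.2) and (C.4), and that $\cB=\{\beta_0\}$ with $\beta_0$ regular. Put $k=\min\{1,M\det G(X^\top\beta_0)\}$ and $H_j=E(k^jV^{-1}\xi\xi^\top)$. Then
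\[
n^{1/2}(\widetilde\beta-\beta_0)\ \Rightarrow\ N(0,\Sigma_M),\qquad \Sigma_M=H_1^+H_2H_1^+,
\]
and $\widehat H_j\to H_j$ in probability. As $M\to\infty$, $\Sigma_M\to\cI^+$. If the triple is interior and $\mu_{-1}$ is bounded away from the ends of $J$, then $\cI^+$ is the semiparametric efficiency bound.
\end{theorem}

The last theorem explains why the scales must be collapsible and why the rates are pointwise.

\begin{theorem}\label{thm:limits}
Suppose that the propensity score is known.
\begin{enumerate}[label=(\alph*)]
\item Let $P$ have binary outcomes and an interior triple $(\beta_0,A,B)$. Suppose that its lines take values in $(0,1)$ over $J$ and that $\mu_{-1}$ is bounded away from the ends of $J$. Enlarge the model by also allowing the curves $A(s)+B(s)u-\kappa(u-u_-)(u_+-u)$. There is $c>0$ such that, for all small $\kappa>0$ and all $n$, every confidence set valid over the enlarged model covers each $\beta$ with $\|\beta-\beta_0\|\le c\kappa$ with $P$-probability at least $1-\alpha$.
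\item Let $L$ be large enough, and consider the submodel in which $\ell_{s_0}$ is the diagonal for some $|s_0|\le1/2$. Over this submodel the minimax rate for $\beta$, in probability, is $n^{-1/3}$. The lower bound holds even if the scale is known to be either absolute or relative.
\end{enumerate}
\end{theorem}

\section{Conclusion}

A single index analysis of treatment benefit need not begin by choosing between the absolute and relative scales. If the baseline varies within slices and is not a function of two linear scores, the data determine both the collapsible scale and the ranking. A trial then estimates the ranking at the parametric rate. The hardest cases include some of the simplest regression models, in which a change of scale can imitate a change of ranking.

Several questions remain open. We do not give pointwise rates for singular laws that violate (C.3), or for laws that violate (C.2). When the effect changes sign, imposing $h(a,a)=0$ improves the singular rates to at least $n^{-1/3}$, but we have not found their exact values. The constant $C_0$ is conservative. The first step is a nonconvex problem whose computation we have not studied.

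\section*{Supplemental Materials}

Below, $c$ and $C$ denote positive constants that do not depend on $n$.

\subsection*{S.1\quad Geometry and proof of Theorem~\ref{thm:id}}

We use the local fundamental theorem of projective geometry \citep[see][]{shiffman}: \emph{a continuous injective map from an open convex subset of $\mathbb R^2$ to $\mathbb R^2$ that sends every segment into a line is the restriction of a projective transformation.}

\begin{lemma}\label{lem:geom}
Let $\beta_0\in\cB$ and let $e\perp\beta_0$ be a unit vector. Suppose that $\Phi$ is $C^3$ and of rank two on $\cX$, and depends only on $s=x^\top\beta_0$ and $z=x^\top e$. Let $m$ be the least $j$ with $q_j\not\equiv0$ in \eqref{eq:Q}. Then $m\ge1$, and $m\ge2$ if and only if $\beta_0$ is singular.

Moreover, put $\beta_\eps=(\beta_0+\eps e)/(1+\eps^2)^{1/2}$. There are $(A_\eps,B_\eps)$, tending to $(A,B)$ in $C^2$ as $\eps\to0$, for which
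\[
r_\eps(x)=\mu_1(x)-A_\eps(x^\top\beta_\eps)-B_\eps(x^\top\beta_\eps)\mu_{-1}(x)
\]
has the following property. If $m=\infty$, then $r_\eps=0$ for small $\eps$. If $m<\infty$, then $\eps^{-m}r_\eps$ converges uniformly to a function $r_*(s,z)$ that is not absorbable.
\end{lemma}

\begin{proof}
Write $u=\mu_{-1}$ and $v=e-\eps\beta_0$, so that $v\perp\beta_\eps$. We have $\nabla\mu_1=w\beta_0+B\nabla u$, so the rank condition gives $u_z\ne0$ on $\cX$. Hence $\partial_vu$ is bounded away from zero for small $\eps$. Define
\[
B_\eps(s)=\frac{\partial_v\mu_1}{\partial_vu}(s\beta_\eps),\qquad A_\eps(s)=\mu_1(s\beta_\eps)-B_\eps(s)u(s\beta_\eps).
\]
These functions equal $B$ and $A$ at $\eps=0$, and depend continuously on $\eps$ in $C^2$.

Differentiating \eqref{eq:model} twice along $v$ gives
\begin{equation}\label{eq:Qform}
Q_x(v)=\eps\{w\,\partial_v^2u-2B'(\partial_vu)^2\}+\eps^2(A''+B''u)\,\partial_vu .
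\end{equation}
Thus $q_0=0$ and $q_1=wu_{zz}-2B'u_z^2$. On a slice, regard $z$ as a function of $u$. Then
\[
\frac{d^2(wz)}{du^2}=\frac{2B'}{u_z}-\frac{wu_{zz}}{u_z^3}=-\frac{q_1}{u_z^3}.
\]
So $wz$ is absorbable exactly when $q_1\equiv0$. By \eqref{eq:sing} and the rank condition, $\pm e$ are the only directions in which $\beta_0$ can be singular. This proves the first assertion.

In the $(s,z)$ disc, consider a chord on which $x^\top\beta_\eps$ is constant. Along it $u$ is strictly monotone, and $\mu_1$ is a function of $u$ with second derivative $Q_x(v)/(\partial_vu)^3$. The pair $(A_\eps,B_\eps)$ gives the tangent line to this function at the midpoint of the chord. Taylor's formula with integral remainder shows that $r_\eps=0$ if $m=\infty$. If $m<\infty$, it shows that $\eps^{-m}r_\eps$ converges uniformly to a function $r_*$ with $d^2r_*/du^2=q_m/u_z^3$ on each slice of $\beta_0$. This is nonzero on an open set, so $r_*$ is not absorbable.
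\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:id}]
Let $\beta_0$ satisfy (C.2). Let $(\bar\beta,\bar A,\bar B)$ be any compatible triple, with lines $\bar\ell_s$.

\emph{Parallel indices.} Suppose $\bar\beta=\pm\beta_0$. For almost every $s$, the lines $\ell_s$ and $\bar\ell_{\pm s}$ share two points. By continuity they agree for every $s$. The minus sign is impossible, because both families rise with $s$. The plus sign gives $(\bar A,\bar B)=(A,B)$.

\emph{Nonparallel indices.} As $x$ ranges over the open ball, $(s,\bar s)=(x^\top\beta_0,x^\top\bar\beta)$ ranges over an open ellipse. The lines $\ell_s$ and $\bar\ell_{\bar s}$ meet over $J$ for almost every point of this ellipse. Since $J$ is compact, they meet over $J$ for every point.

They never coincide. If they did, $\ell_{s+\delta}$ would lie strictly above $\bar\ell_{\bar s}$ over $J$ for small $\delta>0$, and these two lines would not meet there. Hence $B(s)\ne\bar B(\bar s)$ throughout the ellipse, and almost surely
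\[
\mu_{-1}=\frac{\bar A(\bar s)-A(s)}{B(s)-\bar B(\bar s)} .
\]
We may thus regard $\Phi$ as a map on the open unit disc of the plane spanned by $\beta_0$ and $\bar\beta$, with locally Lipschitz derivative. Both $s$ and $\bar s$ are Lipschitz functions of $\Phi$, by \eqref{eq:mono}. So $\Phi$ is injective on this disc and has an invertible derivative.

For any $\beta\in\cB$, the score $x^\top\beta$ is a function of $\Phi$, so $\beta$ lies in this plane. The map $\Phi$ sends each chord perpendicular to $\beta$ injectively into a nonvertical line. Hence $\beta$ satisfies (C.2). The parallel case now applies to every element of $\cB$. This proves (a), and shows that the elements of $\cB$ are pairwise nonparallel. Together with \eqref{eq:sing}, it also proves (b).

\emph{Counting.} Part (c) is trivial if $\cB$ is a single regular index. Otherwise, either $\cB$ has at least two elements, or it is a single singular index and we may assume (C.3). In both cases $\Phi$ is an injective map on a disc, with an invertible and locally Lipschitz derivative. In the second case injectivity holds because $\Phi$ determines $s$, and $\mu_{-1}$ is strictly monotone in $z$.

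By Rademacher's theorem the binary cubic form $Q_x$ exists for almost every $x$ in the disc. For each $\beta\in\cB$ it vanishes in the direction perpendicular to $\beta$, because those chords are mapped into lines. Under (C.3) this root has multiplicity at least $m(\beta)$. If $Q_x\ne0$ for one such $x$, both bounds in (c) follow.

Suppose instead that $Q_x=0$ almost everywhere. Fix a direction. For almost every chord in that direction, the image curve $\gamma$ has $\gamma'\ne0$ and $\det(\gamma',\gamma'')=0$ almost everywhere. Its unit tangent is locally Lipschitz with zero derivative, so $\gamma$ is straight. By continuity every chord has a straight image. The fundamental theorem shows that $\Phi$ is projective. This proves (c).

For (d), a bounded projective $\Phi$ is smooth and of rank two on $\cX$. Its plane contains $\beta_0$, and $Q_x\equiv0$ there. Lemma~\ref{lem:geom} gives $r_\eps=0$, and $(\beta_\eps,A_\eps,B_\eps)\in\Theta$ for small $\eps$.
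\end{proof}

\subsection*{S.2\quad The population determinant}

Let $D_{\beta,n}$ be \eqref{eq:D} with every entry convolved with $K_n$. We use two elementary facts.

First, $|R_\beta F|\le C\sup|F|$ and $\int|R_\beta F|\le E|F(X)|$. If $\beta_n\to\beta_0$, and uniformly bounded functions $F_n$ tend to $F$ in $L_1$, then
\begin{equation}\label{eq:radon}
K_n*R_{\beta_n}F_n\to R_{\beta_0}F\quad\text{in }L_q(ds)\text{ for every }1\le q<\infty .
\end{equation}
For $q=1$ this is clear when $F_n=F$ and $Fg$ is continuous with compact support. The general case follows by $L_1$ approximation. Boundedness gives the other values of $q$.

Second, let $A$ and $B$ be Lipschitz, extended as constants outside $[-1,1]$, and put $r=\mu_1-A(x^\top\beta)-B(x^\top\beta)\mu_{-1}$. Then
\begin{equation}\label{eq:column}
|D_{\beta,n}(\mu_1;f)-D_{\beta,n}(r;f)|\le Cn^{-1/2},
\end{equation}
uniformly over $\beta$ and triples of tents. To see this, subtract $A(s)$ times the first column and $B(s)$ times the second from the third. On the support of the kernel, $|x^\top\beta-s|\le n^{-1/2}$.

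\begin{lemma}\label{lem:complete}
Under (C.2), if $r$ is bounded and $D_{\beta_0}(r;f)=0$ for all triples of tents, then $r$ is absorbable.
\end{lemma}

\begin{proof}
The span of the tents is uniformly dense in the continuous functions that vanish outside the open ball. Indeed, one can convolve a compactly supported function with a narrow normalized tent and take Riemann sums. By trilinearity, $D_{\beta_0}(r;f)=0$ for all such continuous triples.

Replace $f_1$ by $f_1\chi(x^\top\beta_0)$, for an arbitrary continuous $\chi$. This shows that the integrand in \eqref{eq:D} vanishes for almost every $s$, simultaneously for the countably many triples of tents. For such $s$, the vectors $R_{\beta_0}\{f_1(1,\mu_{-1},r)\}(s)$ lie in a common plane as $f_1$ ranges over the tents. By density, $1,\mu_{-1},r$ are linearly dependent on the slice. The first two are independent by (C.2). So $r$ equals its linear regression on them within almost every slice, and the regression coefficients are measurable in $s$.
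\end{proof}

\begin{lemma}\label{lem:sep}
In the setting of Theorem~\ref{thm:rate}(b), let $\beta_0\in\cB$ have order $m$. For all $\beta$ in a fixed neighborhood of $\beta_0$ and all large $n$,
\[
\|D_{\beta,n}(\mu_1)\|_*\ge c\|\beta-\beta_0\|^m-Cn^{-1/2}.
\]
\end{lemma}

\begin{proof}
For $\beta\ne\beta_0$ we choose a residual $r^\beta$ of the form used in \eqref{eq:column}, and a number $d_\beta\ge c\|\beta-\beta_0\|^m$. They will have the following property. Every sequence $\beta\to\beta_0$ has a subsequence along which $r^\beta/d_\beta$ converges uniformly to a function that is not absorbable.

If $m=1$, use the true $(A,B)$ and $d_\beta=\|\beta-\beta_0\|$. Then $r^\beta=-w(x)x^\top(\beta-\beta_0)+O(d_\beta^2)$. The limits are $-w(x)x^\top e$ with unit $e\perp\beta_0$. They are not absorbable, by regularity.

If $m\ge2$, write $\beta=(1-\|\nu\|^2)^{1/2}\beta_\eps+\nu$ with $\nu\perp\beta_0,e$. Use $(A_\eps,B_\eps)$ from Lemma~\ref{lem:geom}, and take $d_\beta=|\eps|^m+\|\nu\|$. Uniformly in $x$,
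\[
r^\beta=\eps^mr_*-w(x)x^\top\nu+o(d_\beta).
\]
The limits are $ar_*-w\,x^\top\nu_0$ with $|a|+\|\nu_0\|=1$. If $\nu_0=0$, Lemma~\ref{lem:geom} shows that the limit is not absorbable. If $\nu_0\ne0$, the limit is not a function of $(s,z)$, whereas every absorbable function is.

Now suppose that $\|D_{\beta,n}(r^\beta)\|_*/d_\beta\to0$ along some sequence with $\beta\to\beta_0$ and $n\to\infty$. By \eqref{eq:radon}, a limit $r$ as above would satisfy $D_{\beta_0}(r;f)=0$ for every triple of tents. This contradicts Lemma~\ref{lem:complete}. Hence $\|D_{\beta,n}(r^\beta)\|_*\ge cd_\beta$ for $\beta$ near $\beta_0$ and large $n$. Apply \eqref{eq:column}.
\end{proof}

\subsection*{S.3\quad Sampling error and proof of Theorem~\ref{thm:rate}}

Write $\Gamma_i=E\widehat\Gamma_i$. The folds are independent, so $E\widehat D=\int\det[\Gamma_1,\Gamma_2,\Gamma_3]$. Each $\Gamma_i$ is bounded, and it differs from $\Gamma_i^\circ=K_n*R_\beta\{f_i(1,\Phi)^\top\}$ by at most $Cb_n$ in $L_1(ds)$. Therefore
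\begin{equation}\label{eq:bias}
\|E\widehat D(\beta)-D_{\beta,n}(\mu_1)\|_*\le Cb_n .
\end{equation}

\begin{lemma}\label{lem:noise}
Let $N(\beta)=\|\widehat D(\beta)-E\widehat D(\beta)\|_*$. For every $\beta_0$ and $\delta\ge0$,
\[
E\sup_{\|\beta-\beta_0\|\le\delta}N(\beta)\le Cn^{-1/2}\{\log(2+\sqrt n\,\delta)\}^{1/2},
\]
where $C$ depends only on $p$ and $L$. If $g$ and $\Phi$ are Lipschitz on $\cX$, then also $E\sup_\beta N(\beta)\le C\rho_n$, where $C$ may depend on their Lipschitz constants.
\end{lemma}

\begin{proof}
Tents are bounded by one and are $1$-Lipschitz. It suffices to treat one triple, with constants that depend on it only through these bounds.

Expand the determinant in $\widehat\Gamma_i=\Gamma_i+(\widehat\Gamma_i-\Gamma_i)$. There are seven random terms. A term containing the error from fold $i$ equals
\begin{equation}\label{eq:term}
(E_{ni}-E)\big[f_i(X)Z^\top(K_n*W_\beta)(X^\top\beta)\big],
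\end{equation}
where $W_\beta(s)$ is the signed cross product of its other two factors. This function is independent of fold $i$. All quantities involved are Lipschitz in $(\beta,s)$, with deterministic constants polynomial in $n$. So suprema may be taken over nets of polynomial size, at a cost $O(1/n)$.

The summands of $\widehat\Gamma_j$ are bounded by $C\sqrt n$ and have variance at most $C\sqrt n$. Bernstein's inequality gives
\[
E\sup_{\beta,s}\|\widehat\Gamma_j-\Gamma_j\|\le Cn^{-1/4}(\log n)^{1/2}.
\]
Consider a term with at least two errors. Apply Hoeffding's inequality to \eqref{eq:term}, conditionally on the other folds. The expected supremum is at most $C(\log n/n)^{1/2}E\sup\|W\|\le Cn^{-3/4}\log n$.

In a term with one error, $W_\beta$ is deterministic and bounded. It is $C\sqrt n$-Lipschitz in $(\beta,s)$, because $E|K_n'(X^\top\beta-s)|\le C\sqrt n$. The functions in \eqref{eq:term} with $\|\beta-\beta_0\|\le\delta$ thus form a bounded class. Its uniform covering numbers at radius $\tau$ are at most $(1+C\sqrt n\,\delta/\tau)^p$. The entropy integral bound \citep[Theorem 2.14.1]{vw} gives the first assertion.

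For the second, let $W^\circ_\beta$ be the cross product formed from the $\Gamma_j^\circ$. The function $f_jg\,(1,\Phi)$ is Lipschitz on $\mathbb R^p$ and has compact support. Hence $W^\circ_\beta$ is Lipschitz in $(\beta,s)$, uniformly in $n$, and it contributes $O(n^{-1/2})$ by the same entropy bound. The remainder $W_\beta-W_\beta^\circ$ is bounded and has $L_1$ norm at most $Cb_n$. By Bernstein's inequality it contributes at most $C(b_n\log n/n)^{1/2}+C\log n/n\le C\rho_n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Take a compatible triple. Then \eqref{eq:column} with $r=0$, \eqref{eq:bias}, and Lemma~\ref{lem:noise} with $\delta=0$ give $E\|\widehat D(\beta)\|_*\le C\rho_n$. Each $\widehat U(\beta,A,B;f)$ is an average of bounded variables with mean $O(b_n)$. Hence $E\widehat C(\beta,A,B)\le C_0\rho_n$, with $C_0$ depending only on $p$ and $L$. Markov's inequality proves (a). It also shows that $\min_\Theta\widehat C=O_p(\rho_n)$.

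For (b), it suffices to prove the following claim. If $\rho_n\le\lambda_n\to0$ and $\Lambda$ is fixed, then the set $\mathcal S_n$ of indices of triples with $\widehat C\le\Lambda\lambda_n$ satisfies $\rad(\mathcal S_n)=O_p(\lambda_n^{1/m})$.

Let
\[
U(\beta,A,B;f)=E\big[f_1(X)\{\mu_1-A(X^\top\beta)-B(X^\top\beta)\mu_{-1}\}\big].
\]
The function $\|U\|_*$ is continuous on the compact set $\Theta$, and it vanishes exactly at compatible triples. Finite nets and $b_n\to0$ give $\sup_\Theta\|\widehat U-U\|_*\to0$ in probability. So the triples with $\widehat C\le\Lambda\lambda_n$ approach the set of compatible triples. With Theorem~\ref{thm:id}(a), this proves the consistency of $(\widehat A,\widehat B)$. It also lets us work near each of the finitely many $\beta_0\in\cB$.

In such a neighborhood, Lemma~\ref{lem:sep} and \eqref{eq:bias} show that every $\beta\in\mathcal S_n$ satisfies
\[
c\|\beta-\beta_0\|^{m(\beta_0)}\le(\Lambda+C)\lambda_n+N(\beta).
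\]
If $\beta_0$ is singular, (C.3) and the second part of Lemma~\ref{lem:noise} finish the proof. If $\beta_0$ is regular, consider the shells $2^{j-1}\lambda_n<\|\beta-\beta_0\|\le2^j\lambda_n$. Since $\sqrt n\lambda_n\ge1$, the expected supremum of $N$ on the $j$th shell is at most $C\lambda_n\sqrt j$. For large $j_0$, the probability that $\mathcal S_n$ meets a shell with $j\ge j_0$ inside the neighborhood is at most $C\sum_{j\ge j_0}2^{-j}\sqrt j$. This tends to zero as $j_0\to\infty$.
\end{proof}

\subsection*{S.4\quad Proof of Theorem~\ref{thm:lower}}

If $m\ge2$, take $(\beta_\eps,A_\eps,B_\eps)$ from Lemma~\ref{lem:geom}. If $m=1$, take $(\beta_\eps,A,B)$ for any unit $e\perp\beta_0$. For small $\eps$ the triple lies in $\Theta$. With the baseline unchanged, it gives a treated mean $\mu_1-r_\eps$ with $\sup|r_\eps|\le C|\eps|^m$.

Multiply the conditional law of $Y$ given $X$ and $T=1$ by $1-r_\eps(X)\{Y-\mu_1(X)\}/\sigma_1^2(X)$. For small $\eps$ this defines a law $P_\eps$ with that treated mean, and $\chi^2(P_\eps,P)\le C\eps^{2m}$. Choose $\eps=c'n^{-1/(2m)}$, with $c'$ so small that the two sample laws are within $\eta$ in total variation.

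A valid confidence set covers $\beta_\eps$ with probability at least $1-\alpha$ under $P_\eps$, hence at least $1-\alpha-\eta$ under $P$. Since $\cB$ is finite, $\dist(\beta_\eps,\cB)\ge\eps/2$ for large $n$. This proves (a). Le Cam's two-point inequality proves (b). \qed

\subsection*{S.5\quad Proof of Theorem~\ref{thm:clt}}

Condition on the first half of the data. By Theorem~\ref{thm:rate}, $\widehat\beta-\beta_0=O_p(n^{-1/2})$. The estimated test functions are bounded, and converge in $L_2$ to $f=V^{-1}(1,\mu_{-1},\zeta_l)$.

With the narrower kernel, \eqref{eq:radon} still holds, the bound in \eqref{eq:column} becomes $Cn^{-2/3}$, and each kernel average has pointwise variance $O(n^{-1/3})$. Thus $\widehat G\to G$ in $L_2(ds)$, and the bounded function $\widehat\omega$ converges in measure to $\omega=1/\max(\det G,1/M)$. Note that $k=\omega\det G$.

The Schur complement formula gives, for every bounded $r$ and almost every $s$,
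\begin{equation}\label{eq:schur}
\det\big[R_{\beta_0}f_i,\ R_{\beta_0}(f_i\mu_{-1}),\ R_{\beta_0}(f_ir)\big]=\det G\cdot R_{\beta_0}(V^{-1}\xi_lr).
\end{equation}
Equivalently, the cofactors $c_i(s)$ of the third column satisfy $\sum_ic_if_i=(\det G)V^{-1}\xi_l$.

Apply \eqref{eq:column} with the true $(A,B)$ and the index $\widehat\beta$. The residual is $\zeta^\top(\beta_0-\widehat\beta)+O_p(1/n)$. By \eqref{eq:radon}, \eqref{eq:bias} and \eqref{eq:schur}, the conditional mean of $\widehat S$ is
\[
H_1(\beta_0-\widehat\beta)+o_p(n^{-1/2}).
\]

Next expand as in \eqref{eq:term}, now with $\widehat\omega W$ in place of $W$. Each term has conditional second moment at most $Cn^{-1}E\int\|W\|^2ds$. Terms with two or more errors are therefore $o_p(n^{-1/2})$. After the cyclic averaging, the other terms form one centered average over the second half. Its summand is
\[
\sum_i\widehat f_i(X)Z^\top\{K_n*(\widehat\omega W_i)\}(X^\top\widehat\beta),
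\]
where $W_i$ is the signed cross product of the two $\Gamma_j$ with $j\ne i$.

The limits of all the $\Gamma_j$ are orthogonal to $(-A,-B,1)^\top$. Hence $W_i\to c_i(-A,-B,1)^\top$ in $L_2(ds)$. For any bounded measurable $F$, we have $F(X^\top\widehat\beta)\to F(X^\top\beta_0)$ in $L_2$. This follows by continuous approximation, because the index densities are uniformly bounded. So the summand converges in $L_2$ to $kV^{-1}\xi_l\,\epsilon$, where
\[
\epsilon=\frac{1\{T=1\}}{\pi_1}(Y-\mu_1)-B(X^\top\beta_0)\frac{1\{T=-1\}}{\pi_{-1}}(Y-\mu_{-1}).
\]
Here $E(\epsilon\mid X)=0$ and $E(\epsilon^2\mid X)=V$.

The same variance bound, with \eqref{eq:schur} for $r=\zeta_{l'}$, gives $\widehat H_j\to H_j$. Since $k>0$ almost surely and $\beta_0$ is regular, $H_1$ has rank $p-1$. The vector $\widehat\beta$ lies in the kernel of $\widehat H_1$. So $\widehat H_1$ has rank $p-1$ with probability tending to one, and $\widehat H_1^+\to H_1^+$. Also $\beta_0^\top(\widehat\beta-\beta_0)=O_p(1/n)$. Averaging over the two halves gives
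\[
\widetilde\beta-\beta_0=H_1^+E_n(kV^{-1}\xi\epsilon)+o_p(n^{-1/2}).
\]
The central limit theorem gives the stated limit. As $M\to\infty$, $k\uparrow1$, so $H_1,H_2\to\cI$ and $\Sigma_M\to\cI^+$.

For the efficiency bound, take a unit $e\perp\beta_0$ and smooth functions $a,b$. Put $d=w\,x^\top e+a(s)+b(s)\mu_{-1}$. Consider the path with triple $(\beta_\eps,A+\eps a,B+\eps b)$ and baseline $\mu_{-1}-\eps B\sigma_{-1}^2d/(\pi_{-1}V)$. Along it, the derivative of $\mu_1$ at $\eps=0$ is $\sigma_1^2d/(\pi_1V)$. Tilt the outcome laws in both arms as in Section S.4. The resulting score is $V^{-1}d\,\epsilon$.

By truncation and smooth approximation of the within-slice regression coefficients, these scores approach $e^\top V^{-1}\xi\epsilon$ in $L_2$. The efficient information is therefore at most $\cI$. Conversely, differentiating \eqref{eq:model} along any smooth path shows that $\cI^+V^{-1}\xi\epsilon$ is a gradient of $\beta$, because $V^{-1}\xi$ is orthogonal to $1$ and $\mu_{-1}$ in almost every slice. So the bound is $\cI^+$. \qed

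\subsection*{S.6\quad Proof of Theorem~\ref{thm:limits}}

(a) We use fine-scale mixing, as in \citet{rr} and \citet{barber}. Put $\Omega(u)=(u-u_-)(u_+-u)$, and choose $d>0$ with $\Omega(\mu_{-1})\ge2d$. Fix $\beta$ with $\|\beta-\beta_0\|\le\kappa d/(2L)$. Then $r=\mu_1-A(x^\top\beta)-B(x^\top\beta)\mu_{-1}$ satisfies $|r|\le\kappa d$. For small $\kappa$, the curves
\[
F(s,u)=A(s)+\kappa d+B(s)u-\kappa\Omega(u)
\]
belong to the enlarged model and take values in $(0,1)$.

Let $\lambda(x)=(d-r/\kappa)/\Omega(\mu_{-1})\in[0,1]$. Define a random baseline $u^*(x)$ as follows. With probability $\lambda(x)$ it equals $\mu_{-1}(x)$. Otherwise it has the distribution on $\{u_-,u_+\}$ with mean $\mu_{-1}(x)$. Then
\[
Eu^*(x)=\mu_{-1}(x),\qquad EF\{x^\top\beta,u^*(x)\}=\mu_1(x).
\]
Partition $\cX$ into $N$ cells of equal probability, and generate $u^*$ from one independent uniform variable per cell. Each realization defines a binary-outcome law of the enlarged model with index $\beta$. Given covariates that fall in distinct cells, the mixture of the sample laws agrees with the sample law under $P$. Their total variation distance is thus at most $n^2/N$. Coverage of $\beta$ under $P$ is at least $1-\alpha-n^2/N$. Let $N\to\infty$.

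(b) For the lower bound, let $X$ be uniform and $Y$ binary. Let $u_0$ be the midpoint of $J$, let $\gamma>0$ be a small constant, and take unit vectors with $\|\beta_1-\beta_0\|=\delta$. Define
\[
\mu_{-1}(x)=u_0\,\frac{x^\top\beta_0}{x^\top\beta_1}\ \text{ if }|x^\top\beta_1|\ge C\delta,\qquad \mu_{-1}(x)=u_0\ \text{ otherwise}.
\]
For a large constant $C$ this takes values in $J$. Compare the absolute model $\mu_1=\mu_{-1}+\gamma x^\top\beta_0$ with the relative model $\mu_1=(1+\gamma x^\top\beta_1/u_0)\mu_{-1}$. Both lie in the submodel when $L$ is large. They agree outside a band of probability $O(\delta)$, and differ by at most $\gamma\delta$ inside it. Their chi-squared divergence is $O(\delta^3)$. Le Cam's inequality with $\delta=cn^{-1/3}$ gives the lower bound.

The upper bound is the classical cube-root argument for maximum score \citep{kp}. By \eqref{eq:mono}, $(\mu_1-\mu_{-1})/(x^\top\beta_0-s_0)\ge1/L$. Using the known propensity score, maximize $E_n[(\widehat Y_1-\widehat Y_{-1})1\{X^\top\beta>s\}]$ over $\|\beta\|=1$ and $|s|\le1/2$.

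At distance $\delta$ from $(\beta_0,s_0)$, the two half-spaces disagree on a set of probability at least $c\delta$ on which $|x^\top\beta_0-s_0|\ge c\delta$. The population criterion therefore drops by at least $c\delta^2$. The criterion differences within distance $\delta$ form a VC class with envelope $C\,1\{|x^\top\beta_0-s_0|\le2\delta\}$. Their centered averages have expected supremum at most $C(\delta/n)^{1/2}$. Peeling over dyadic shells gives the rate $n^{-1/3}$, uniformly over the submodel. \qed

\end{document}
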